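# HURST FUNCTION ESTIMATION IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

A multifractional Brownian motion on $[0,1]^d$ is observed on a regular grid of $n^d$ points. Its Hurst function has Hölder smoothness $p>1$ and takes values in $[h_-,h_+]\subset(0,1)$. We prove the minimax lower bound $(n^d\log^2n)^{-p/(2p+d)}$ for every $d$. Shen and Hsing proved it for $d=1$ and conjectured it for $d=2$. If $2(p-h_+)>pd/(2p+d)$, which is automatic for $p\ge2$, a bias-corrected estimator attains the bound in every dimension. Under the same condition we find the minimax rate when the scale is an unknown function of smoothness $r\ge p$ and, for known scale or $r>p$, the exact minimax constant for uniform loss on interior cubes. Under the reverse strict inequality, the pointwise and uniform rates are slower by a power of $n$.

*Key words and phrases.* Exact constant, infill asymptotics, minimax rate, multifractional Brownian motion, random field.

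**1. Introduction.** Multifractional Brownian motion (mBm), introduced in [15] and [2], is a Gaussian model whose local roughness is governed by a function $H$, the Hurst function. We study the version with $d$-dimensional index (cf. [9]) and allow its scale to vary with location.

Let $\mathcal W$ be the Fourier transform of real Gaussian white noise on $\mathbb R^d$, normalized to be an isometry. For $h\in(0,1)$, put
$$B(t,h)=\mathfrak c(h)\int\frac{e^{it\cdot\xi}-1}{|\xi|^{h+d/2}}\,\mathcal W(d\xi),\qquad \mathfrak c(h)^{-2}=2\int\frac{1-\cos\xi_1}{|\xi|^{2h+d}}\,d\xi .$$

DEFINITION 1.1. The mBm with parameter $\theta=(H,\tau)$ is $X(t)=e^{\tau(t)}B(t,H(t))$, $t\in[0,1]^d$. Its covariance at $(x,y)$ is
$$e^{\tau(x)+\tau(y)}\mathcal D(H(x),H(y))\big(|x|^{H(x)+H(y)}+|y|^{H(x)+H(y)}-|x-y|^{H(x)+H(y)}\big),\tag{1.1}$$
where $\mathcal D(h,h')=\mathfrak c(h)\mathfrak c(h')/\{2\mathfrak c^2((h+h')/2)\}$.

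With $\sigma=e^\tau$, this is the model of Shen and Hsing [18]. We observe $X$ on
$$\Omega_n=\{t_j=(j-\tfrac12\mathbf 1)/n:\ j\in\{1,\dots,n\}^d\},$$
and write $N=n^d$ and $L=\log n$.

For $d=1$, estimators of $H$ based on local quadratic variations were studied in [7] and [1]. The closest work to ours is [18]. It proves the lower bound $(NL^2)^{-p/(2p+d)}$ for $d=1$ and conjectures it for $d=2$. Its estimator has this rate for $d\le2$, $p\ge2$, for $d=3$, $2\le p<3$, and in some further cases with $d\le3$ and $\sup H$ restricted. It leaves open the optimal rate when $\sigma$ is an unknown function. Mies and Wilkens [17] obtain upper bounds, with varying scale, for a different one-dimensional process, the Itô-mBm. Efficiency theory for a constant smoothness parameter is developed in [4] and, for stationary fields, in [19] and [6]. We know of no earlier minimax lower bound for the mBm with $d\ge2$.

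Higher dimensions present two obstacles. First, the lower bound in [18] compares the mBm with Brownian motion and uses independent increments, which are unavailable for $d\ge2$. We use instead a lower bound on the covariance matrix of the mBm itself (Proposition 5.2). It requires no relation between $p$ and $d$ and loses no constant factor. Second, approximating the mBm locally by a fractional Brownian motion leaves a remainder $O(L/n)$. This bound exceeds the target rate once $pd\ge2p+d$. We estimate the remainder and subtract it.

Section 2 constructs the estimator. Section 3 states the lower bound, the matching upper bound, the exact constant and the sharpness of our smoothness condition. Section 4 lists what remains open, and Section 5 contains the proofs.

**2. Formulation of the estimator.** For $p>1$, let $\ell=\lceil p\rceil-1$ and
$$[f]_p=\max_{|\alpha|=\ell}\ \sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{p-\ell}},$$
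where $x,y$ range over the domain of $f$. Fix $0<h_-<h_+<1$, $M>0$ and $r\ge p$. The parameter spaces are
$$\Theta_r=\{(H,\tau):h_-\le H\le h_+,\ [H]_p\le M,\ \|\tau\|_\infty+[\tau]_r\le M\},\qquad\Theta_0=\{\theta\in\Theta_r:\tau\equiv0\}.$$
Thus $\Theta_0$ describes a known scale. Put $\rho_n=N^{-p/(2p+d)}$ and $q=\lceil p\rceil+d+2$.

A *filter* is a nonzero, finitely supported real array $a=(a_i)_{i\in\mathbb Z^d}$ that annihilates polynomials of degree less than $q$. An example is the $q$th difference along an axis. Let $Z_{a,j}=\sum_ia_iX(t_{j+i})$ for those $t_j\in\Omega_n$ for which all terms are observed. Define
$$g_a(h,j)=-\frac12\sum_{i,i'}a_ia_{i'}|j+i'-i|^{2h}=\int_{[-\pi,\pi]^d}\cos(j\cdot\omega)|\hat a(\omega)|^2f_h(\omega)\,d\omega,\tag{2.1}$$
where $f_h(\omega)=\mathfrak c^2(h)\sum_{k\in\mathbb Z^d}|\omega+2\pi k|^{-2h-d}$. With $\gamma_a(h)=\frac12\log g_a(h,0)$, the logarithm of the standard deviation of $Z_{a,j}$ is approximately $F_a(t_j;\theta)$, where
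$$F_a(t;\theta)=\tau(t)-LH(t)+\gamma_a(H(t)).$$
Let $a'$ be the dilated filter, given by $a'_{2i}=a_i$ and zero elsewhere. As in [10] and [11], we use the identity
$$F_{a'}-F_a=H\log2.\tag{2.2}$$

Fix a filter $a$. The construction has four steps.

(i) *Undersmoothing.* Let $w_j(t)$ be the local polynomial weights of degree $\ell$ with kernel $(1-|x|^2)_+$ and bandwidth $b_0=N^{-1/(2p+d)}L^{-3}$. Set
$$V_a(t)=\sum_jw_j(t)Z_{a,j}^2,\qquad G_a(t)=\tfrac12\log V_a(t),\qquad G_a(t;\theta)=\tfrac12\log\mathbb E_\theta V_a(t).$$
The arguments of the logarithms are truncated below at $n^{-3}$. Statistics of this type appear in [7] and [17]. The function $G_a(t;\theta)$ is explicit by (1.1).

(ii) *Pilot.* Let $\tilde\theta=(\tilde H,\tilde\tau)$ be a measurable minimizer of
$$\|G_a-G_a(\cdot;\theta)\|_\infty+\|G_{a'}-G_{a'}(\cdot;\theta)\|_\infty$$
over $\Theta_r$, which is compact in the uniform norm.

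(iii) *Bias correction.* Put
$$Y_a(t)=G_a(t)-G_a(t;\tilde\theta)+F_a(t;\tilde\theta).$$
For any other filter, $Y$ is defined by the same formula with the same pilot.

(iv) *Backfitting.* This step follows the plan suggested in Section 7.2 of [18]. Take a smooth $K_0$ supported in $[0,1]^d$ such that $\int K_0P=P(0)$ for all polynomials $P$ of degree less than $r$. Let
$$S_bf(t)=\int K_0(z)f(t+bO_tz)\,dz,$$
where $O_t$ reverses the sign of those coordinates in which $t$ exceeds $1/2$. Let $H^\flat$ be the projection of $(Y_{a'}-Y_a)/\log2$ onto $\mathcal I=[h_-/2,(1+h_+)/2]$. With $b_1=(NL^2)^{-1/(2p+d)}$ and $b_2=(N/L^2)^{-1/(2r+d)}$, define
$$\hat\tau=S_{b_2}\{Y_a+LH^\flat-\gamma_a(H^\flat)\},$$
$$\hat H(t)=\operatorname*{argmin}_{h\in\mathcal I}|\hat\tau(t)-Lh+\gamma_a(h)-S_{b_1}Y_a(t)|.\tag{2.3}$$

**3. Asymptotic properties.** Throughout, $d\ge1$ and $1<p\le r$ are arbitrary, and $\inf_{\check H}$ is taken over all estimators. The relevant rates are
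$$R_n=(NL^2)^{-\frac p{2p+d}},\qquad R_n'=N^{-\frac r{2r+d}}L^{-\frac d{2r+d}}.$$

THEOREM 3.1. *For every $s\in[1,\infty)$ and $\epsilon\in(0,1)$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\check H}\sup_{\theta\in\Theta_0}\mathbb P_\theta(\|\check H-H\|_s>cR_n)>1-\epsilon.$$
*The same holds with $\Theta_r$ and $R_n+R_n'$ in place of $\Theta_0$ and $R_n$.*

The alternatives in the proof are smooth bumps that also belong to the Hölder classes as defined in [18]. Hence the case $d=1$ recovers Theorem 3.1 of that paper, and the case $d=2$ proves the conjecture stated after it.

The upper bounds use one condition.

[A] $\quad 2(p-h_+)>pd/(2p+d)$.

It holds in every dimension if $p\ge2h_+$, and in particular if $p\ge2$. It also holds in each of the five scenarios listed after Theorem 3.4 of [18].

THEOREM 3.2. *Assume* [A]. *For every $s\in[1,\infty)$,*
$$\sup_{\theta\in\Theta_r}\ \sup_{t\in[0,1]^d}\big(\mathbb E_\theta|\hat H(t)-H(t)|^s\big)^{1/s}=O(R_n+R_n').$$

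REMARKS.

(i) If $r>p$, then $R_n'=o(R_n)$. So under [A] the minimax $L^s$ rate is $R_n$ in every dimension, whether $\sigma$ is identically one, an unknown constant, or an unknown function smoother than $H$. No neighborhood of the origin has to be excluded.

(ii) If $r=p$, the minimax rate under [A] is
$$n^{-\frac{dp}{2p+d}}(\log n)^{-\frac{\min(2p,d)}{2p+d}}.$$
Section 7.2 of [18] asks whether $R_n$ can be reached in this setting. Under [A], it can if and only if $d\ge2p$. For $d\le2$, Theorem 3.1 rules it out whatever the interval $[h_-,h_+]$.

We next consider uniform loss. Let
$$A_{p,d}=\sup\{f(0):\ f:\mathbb R^d\to\mathbb R,\ [f]_p\le1,\ \|f\|_2\le1\}\in(0,\infty).$$
Constants of this optimal recovery type determine the exact uniform risk in regression and white noise; see Korostelev [12], Donoho [8] and Bertin [3]. Put
$$R_n^*=A_{p,d}\,M^{\frac d{2p+d}}\Big(\frac{d^2}{(2p+d)\,n^d\log n}\Big)^{\frac p{2p+d}}.$$

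THEOREM 3.3. *Assume* [A]. *Let $Q\subset(0,1)^d$ be a closed cube with nonempty interior, and let $\Theta$ be either $\Theta_0$ or $\Theta_r$ with $r>p$. Then*
$$\inf_{\check H}\sup_{\theta\in\Theta}\mathbb E_\theta\sup_{t\in Q}|\check H(t)-H(t)|=(1+o(1))R_n^*.$$

The constant does not depend on $h_-$ or $h_+$. The last result shows that the threshold in [A] cannot be moved in Theorem 3.3, or in Theorem 3.2.

THEOREM 3.4. *Suppose that $2(p-h_+)<pd/(2p+d)$, and let $x_0\in(0,1)^d$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\check H}\sup_{\theta\in\Theta_0}\mathbb P_\theta\big(|\check H(x_0)-H(x_0)|>n^c\rho_n\big)>0.$$

**4. Discussion.** We do not treat equality in [A]. When the inequality is reversed, Theorem 3.4 concerns pointwise, and hence uniform, loss and does not identify the slower rate. Our estimators use the constants that define $\Theta_r$, so adaptation remains open. The pilot is a minimum distance estimator, and we make no claim about its computational cost.

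**5. Proofs.** The letters $C,c$ denote positive constants that may change from line to line. These constants, and all $O(\cdot)$ and $o(\cdot)$ terms, are uniform in the parameter and the location. We take $n$ large and write TV for total variation distance.

5.1. *Proof of Theorem* 3.1. The estimates in this subsection are used for all three lower bounds. Fix $h\in(h_-,h_+)$ and put $\nu=h+d/2$. Fix a cube $Q$ as in Theorem 3.3 and $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $Q$. Let $\lambda=\lambda_n$ and $\delta=\delta_n$ satisfy
$$\lambda\ge n^c,\qquad\lambda^{2\nu}\le Nn^{-c},\qquad\delta\le C\lambda^{-p}.\tag{5.1}$$
A smooth function $f$ *has size* $\delta$ if it is supported in $Q$ and $|\partial^\alpha f|\le\delta\lambda^{|\alpha|}$ for $|\alpha|\le d+1$. Then $f^k$ has size $(C\delta)^k$.

Fix $\kappa\in\{0,1\}$. For $\varphi$ of size $\delta$, let $X^\varphi$ be the data vector under $\theta=(h+\varphi,\kappa L\varphi)$, and let $\Sigma_\varphi$ be its covariance matrix. The choice $\kappa=1$ is a local version of the direction in which scale and smoothness are nearly confounded in [4].

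The function $\mathfrak c$ is analytic near $h$, so we may expand
$$\mu(z,\xi):=n^{\kappa z}|\xi|^{-z}\mathfrak c(h+z)/\mathfrak c(h)=\sum_{k\ge0}\mu_k(\xi)z^k.$$
Here $\mu_0=1$ and $\mu_1(\xi)=\kappa L-\log|\xi|+\mathfrak c'(h)/\mathfrak c(h)$. Cauchy's estimate on $|z|=1/L$ gives
$$|\mu_k(\xi)|\le CL^k\varpi(\xi),\qquad\varpi(\xi)=\max(|\xi|,|\xi|^{-1})^{1/L}.$$
Consequently, in mean square,
$$X^\varphi=\sum_{k\ge0}\varphi^kB_k,\qquad B_k(t)=\mathfrak c(h)\int\mu_k(\xi)(e^{it\cdot\xi}-1)|\xi|^{-\nu}\mathcal W(d\xi).$$

Let $M_k$ be the distribution with Fourier transform $\mu_k$. Away from the origin, the inverse transform of $|\xi|^{-z}$ is the Riesz kernel
$$\frac{\Gamma((d-z)/2)}{2^z\pi^{d/2}\Gamma(z/2)}|x|^{z-d}.$$
Its coefficient is analytic near $z=0$ and has a simple zero there. Hence
$$|M_k|\le CL^k\ \text{ on }\operatorname{supp}\chi,\qquad M_1(x)=c_d|x|^{-d}\ \text{ for }x\ne0,\quad c_d\ne0.\tag{5.2}$$

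We identify a vector $v$ indexed by $\Omega_n$ with the measure having mass $v_j$ at $t_j$, so that $\hat v(\xi)=\sum_jv_je^{it_j\cdot\xi}$. For a distribution $u$, let
$$\|u\|_*^2=\int|\hat u|^2w,\qquad w(\xi)=\mathfrak c^2(h)(\lambda^2+|\xi|^2)^{-\nu}.$$

LEMMA 5.1. (i) *If $f$ has size $\delta$, then $\|fu\|_*\le C\delta\|u\|_*$. Also, $\|\chi u\|_*\le(1+o(1))\|u\|_*$.*

(ii) *If $u$ is a vector on $\Omega_n$, then $\int|\hat u|^2\varpi^2w\le C\|u\|_*^2$.*

PROOF. (i) Functions with $d+1$ bounded derivatives are multipliers of the Sobolev space of order $-\nu$, by the Leibniz rule, interpolation and duality. Dilation by $\lambda$ gives the first bound. For the second, note that
$$|w^{1/2}(\xi)/w^{1/2}(\xi-\eta)-1|\le C\lambda^{-1}(1+|\eta|)^{\nu+1}.$$
By Young's inequality, $w^{1/2}(\hat\chi*\hat u)$ and $\hat\chi*(w^{1/2}\hat u)$ differ by $O(\lambda^{-1})\|u\|_*$ in $L^2$. Multiplication by $\chi$ is an $L^2$ contraction, and the bound follows.

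(ii) The function $|\hat u|$ is periodic with cell $\mathcal T=[-\pi n,\pi n]^d$. For $\xi\in\mathcal T$,
$$\sum_{k\ne0}(\varpi^2w)(\xi+2\pi nk)\le Cn^{-2\nu}\le Cw(\xi).$$
On $\mathcal T\cap\{|\xi|\ge n^{-3}\}$, $\varpi$ is bounded. Finally, $\sup|\hat u|^2\le N|u|^2\le Cn^{2\nu}\|u\|_*^2$ by Parseval's identity, while $\int_{|\xi|<n^{-3}}\varpi^2w\le Cn^{-3d}$ and $2\nu<3d$. $\square$

PROPOSITION 5.2. *If $\varphi$ has size $\delta$, then $\Sigma_\varphi$ is nonsingular and $v^\top\Sigma_\varphi v\ge(1-o(1))\|\chi v\|_*^2$ for all $v$.*

PROOF. Define $U$ by $\hat U(\xi)=\sum_jv_j\mu(\varphi(t_j),\xi)(e^{it_j\cdot\xi}-1)$. Then
$$v^\top\Sigma_\varphi v=\mathfrak c^2(h)\int|\hat U|^2|\xi|^{-2\nu}\ge\|U\|_*^2\ge(1-o(1))\|\chi U\|_*^2.$$
The cutoff removes the point mass at the origin, so
$$\chi U-\chi v=\sum_{k\ge1}\big\{\chi\,(M_k*(\varphi^kv))-\langle v,\varphi^k\rangle\chi M_k\big\}.$$
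Since $\varphi^kv=\varphi^k\chi v$, Lemma 5.1 bounds the norm of the first term in braces by $(C\delta L)^k\|\chi v\|_*$. For the second term, (5.2) gives $\|\chi M_k\|_*\le C\lambda^{-\nu}L^k$, and the Cauchy–Schwarz inequality gives
$$|\langle v,\varphi^k\rangle|=|\langle\varphi^k\chi v,\chi\rangle|\le C\lambda^\nu\|\varphi^k\chi v\|_*\le\lambda^\nu(C\delta)^k\|\chi v\|_*.$$
Thus $\|\chi U-\chi v\|_*\le C\delta L\|\chi v\|_*$, which proves the inequality.

If $v^\top\Sigma_\varphi v=0$, then $U=0$ and $\chi v=0$. In that case $U$ equals $v$ minus a point mass at $0\notin\Omega_n$, so $v=0$. $\square$

Let $\bar w(\xi)=\sum_kw(\xi+2\pi nk)$. For $y$ supported in $Q\cap\Omega_n$, put
$$\|y\|_\circ^2=(2\pi n)^{-2d}\int_{\mathcal T}|\hat y|^2/\bar w.$$
Functions are restricted to the grid when this norm is applied. Parseval's identity and Proposition 5.2 give
$$|\langle v,y\rangle|\le\|\chi v\|_*\|y\|_\circ,\qquad y^\top\Sigma_\varphi^{-1}y\le(1+o(1))\|y\|_\circ^2,\qquad\|y\|_\circ^2\le Cn^{2h}|y|^2.\tag{5.3}$$

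Fix a smooth radial $\vartheta$ with values in $[0,1]$, equal to $0$ for $|\xi|\le1$ and to $1$ for $|\xi|\ge2$. For $\lambda\le\Lambda\le n$, define the stationary field
$$B_k^\Lambda(t)=\mathfrak c(h)\int\vartheta(\xi/\Lambda)\mu_k(\xi)e^{it\cdot\xi}|\xi|^{-\nu}\mathcal W(d\xi).$$

LEMMA 5.3. *Let $f$ have size $\delta$ and be supported in $J$ balls of radius $C/\lambda$. For $k\ge1$,*
$$\operatorname{Var}\langle v,fB_k^\Lambda\rangle\le C\delta^2L^{2k}\|\chi v\|_*^2,\tag{5.4}$$
$$\mathbb E\|f(B_k-B_k^\Lambda)\|_\circ^2\le CJ\delta^2\lambda^{-d}L^{2k}(\lambda^{2\nu}+\Lambda^d),\tag{5.5}$$
$$\mathbb E\|fB_k\|_\circ^2\le CJ\delta^2\lambda^{-d}NL^{2k}.\tag{5.6}$$
*If $k=\kappa=1$, the factor $L^{2k}$ in* (5.6) *can be omitted. If $\kappa=0$ and $J=1$, then*
$$\mathbb E\|fB_1\|_\circ^2=NL^2\{\|f\|_2^2+o(\delta^2\lambda^{-d})\}.\tag{5.7}$$

PROOF. For $|\xi|\ge\lambda$ we have $|\xi|^{-2\nu}\le Cw(\xi)$, so (5.4) follows from Lemma 5.1.

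Let $\hat f$ be the transform of the restriction of $f$ to the grid. Parseval's identity, applied to $f$ and to its differences of order $d+1$ along the axes, gives
$$n^{-2d}\int_{\mathcal T}|\hat f(\eta)|^2(1+|\eta|/\lambda)^{2d+2}d\eta\le CJ\delta^2\lambda^{-d}.\tag{5.8}$$
Moreover, $1/\bar w(\eta-\xi)\le C(\lambda+\min(|\xi|,n))^{2\nu}(1+|\eta|/\lambda)^{2\nu}$. Writing $e_\xi(t)=e^{it\cdot\xi}$, we obtain
$$\|fe_\xi\|_\circ^2\le CJ\delta^2\lambda^{-d}(\lambda+\min(|\xi|,n))^{2\nu}.\tag{5.9}$$

For $|\xi|\le1$, the function $f(e_\xi-1)$ has size $C\delta|\xi|$. Hence, for all $\xi$,
$$\|f\{(1-\vartheta(\xi/\Lambda))e_\xi-1\}\|_\circ^2\le CJ\delta^2\lambda^{-d}\{\lambda^{2\nu}\min(1,|\xi|^2)+|\xi|^{2\nu}1_{|\xi|\le2\Lambda}\}.$$
Integration against $\mu_k^2|\xi|^{-2\nu}$ gives (5.5).

Now take $\Lambda=\lambda$. By (5.1) and (5.5), it suffices to prove the remaining claims for $B_k^\lambda$. By (5.9),
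$$\mathbb E\|fB_k^\lambda\|_\circ^2\le CJ\delta^2\lambda^{-d}N\int_{|\omega|\ge\lambda/n}\mu_k^2(n\omega)\min(1,|\omega|^{-2\nu})\,d\omega.$$
The integral is $O(L^{2k})$. If $k=\kappa=1$, it is $O(1)$, because then $\mu_1(n\omega)=-\log|\omega|+O(1)$.

For (5.7), note that $n^{2\nu}\bar w(n\omega)\to f_h(\omega)$ locally uniformly off $2\pi\mathbb Z^d$, and that $1/\bar w\le Cn^{2\nu}$. By (5.8), the mass of $|\hat f|^2$ outside $|\eta|\le\sqrt{n\lambda}$ is negligible. So for fixed $\omega\notin2\pi\mathbb Z^d$,
$$n^{-2\nu}\|fe_{n\omega}\|_\circ^2=\frac{\|f\|_2^2}{(2\pi)^df_h(\omega)}+o(\delta^2\lambda^{-d}).$$
Also $\mu_1(n\omega)/L\to-1$ and $\int_{\mathbb R^d}\mathfrak c^2(h)|\omega|^{-2\nu}/f_h(\omega)\,d\omega=(2\pi)^d$. Dominated convergence, justified by (5.9), gives (5.7). $\square$

Let $\varphi,\varphi'$ have size $\delta$ and differ only on $J$ balls of radius $C/\lambda$. Apply the lemma to each term of $\Delta=X^{\varphi'}-X^\varphi=\sum_{k\ge1}(\varphi'^k-\varphi^k)B_k$. Since $\delta L^2\to0$,
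$$\mathbb E\|\Delta\|_\circ^2\le CJ\delta^2\lambda^{-d}NL^{2-2\kappa}.\tag{5.10}$$
If $J=1$ and $\kappa=0$, then moreover
$$\mathbb E\|\Delta\|_\circ^2=NL^2\{\|\varphi'-\varphi\|_2^2+o(\delta^2\lambda^{-d})\},\qquad\operatorname{Var}\langle v,\Delta\rangle\le n^{-c}\|\chi v\|_*^2.\tag{5.11}$$
Indeed, (5.3)–(5.5) with $\Lambda=\lambda$ bound the last variance by $C\delta^2L^2\lambda^{2h}\|\chi v\|_*^2$, and $p>h$.

We also need an elementary Gaussian comparison. Let $(X,\Delta)$ be centered and jointly Gaussian, with $\Sigma=\operatorname{Cov}X$ nonsingular. Write
$$D=\Sigma^{-1/2}\operatorname{Cov}(X+\Delta)\Sigma^{-1/2}-I=D'+D'',$$
where $D''=\Sigma^{-1/2}\operatorname{Cov}(\Delta)\Sigma^{-1/2}$ and the cross term $D'$ is linear in $\Delta$. Put $\mathsf e^2=\operatorname{tr}D''=\mathbb E\Delta^\top\Sigma^{-1}\Delta$. The Cauchy–Schwarz inequality gives
$$\|D'\|_F\le2\mathsf e,\qquad\|D'\|_{op}\le2\|D''\|_{op}^{1/2},\qquad\|D''\|_F\le\mathsf e\|D''\|_{op}^{1/2}\le\mathsf e^2.\tag{5.12}$$
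The Gaussian Kullback–Leibler formula and Pinsker's inequality then give
$$\mathrm{TV}(X,X+\Delta)\le\min(1,C\|D\|_F)\le C\mathsf e.\tag{5.13}$$

PROOF OF THEOREM 3.1. We use a standard hypercube argument (cf. Chapter 2 of [20]). Fix a nonzero $\psi\in C_c^\infty$. Choose $m\asymp\lambda^d$ points $x_k$ so that the functions $\psi(\lambda(\cdot-x_k))$ have supports in $Q$ at mutual distance at least $1/\lambda$. Set
$$\varphi_u=\delta\sum_{k=1}^mu_k\psi(\lambda(\cdot-x_k)),\qquad u\in\{-1,1\}^m.\tag{5.14}$$
For a small $c_1>0$, take either
$$(\kappa,\lambda,\delta)=(0,1/b_1,c_1b_1^p)\qquad\text{or}\qquad(\kappa,\lambda,\delta)=(1,1/b_2,c_1b_2^r/L).$$
In the first case the parameters lie in $\Theta_0$ and $\delta=c_1R_n$. In the second they lie in $\Theta_r$ and $\delta=c_1R_n'$. Condition (5.1) holds in both cases. By (5.3), (5.10) and (5.13), the laws at neighboring vertices are within $Cc_1$ in total variation.

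Let $u$ be uniformly distributed, and measure entropy in bits. The binary entropy satisfies $h_2(x)\ge2\min(x,1-x)$. Therefore
$$\operatorname{Ent}(u\mid X)\ge\sum_k\operatorname{Ent}(u_k\mid X,(u_l)_{l\ne k})\ge m(1-Cc_1).$$
Suppose that an estimator $\check u$ is within Hamming distance $m/4$ of $u$ with probability $\pi_n$. Fano's inequality gives
$$\operatorname{Ent}(u\mid X)\le1+m-\pi_nm(1-h_2(1/4)).$$
Thus $\pi_n\le Cc_1+o(1)$. Given $\check H$, let $h+\varphi_{\check u}$ be the nearest hypothesis in $L^s$. If the Hamming distance exceeds $m/4$, then $\|\check H-H\|_s\ge\frac12\|\varphi_{\check u}-\varphi_u\|_s\ge c\delta$. Taking $c_1$ small proves both claims, since $\Theta_0\subset\Theta_r$. $\square$

5.2. *Proof of Theorem* 3.2. Put $\eta_n=L^{2q}(n^{-p}+n^{-2(p-h_+)})$. By [A], $\eta_n\le\rho_nn^{-c}$. Fix a filter $a$ and write $Z_j=Z_{a,j}$, $H_j=H(t_j)$ and
$$\varrho_h(j)=g_a(h,j)/g_a(h,0),\qquad\Gamma_a(h)=\sum_{j\in\mathbb Z^d}\varrho_h^2(j).$$
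Taylor's formula gives $|\varrho_h(j)|\le C(1+|j|)^{2-2q}$, so $\Gamma_a$ is finite and continuous.

LEMMA 5.4. (i) *$\operatorname{Var}_\theta Z_j=e^{2F_a(t_j;\theta)}\{1+\beta_j(\theta)+O(\eta_n)\}$, where, for $\theta,\theta'\in\Theta_r$,*
$$|\beta_j(\theta)|\le CL/n,\qquad|\beta_j(\theta)-\beta_j(\theta')|\le CLn^{-1}\|\theta-\theta'\|_{C^1}.$$

(ii) *$|\operatorname{Corr}(Z_j,Z_k)-\varrho_{H_j}(k-j)|\le e_n(k-j)+C\eta_n$, where $e_n\ge0$ and $\sum_{i\in\mathbb Z^d}e_n(i)\to0$.*

PROOF. Suppose that $\Phi(x,z)$ is smooth within distance $C/n$ of $(t_j,\theta(t_j))$. Suppose also that $|\partial_x^\alpha\partial_z^\beta\Phi|\le Ar_0^{-|\alpha|}$ there for $|\alpha|,|\beta|\le q$, where $r_0\le C$. Then
$$\Big|\sum_ia_i\Phi(t_{j+i},\theta(t_{j+i}))\Big|\le CA\{(nr_0)^{-q}+n^{-p}\}.\tag{5.15}$$
To see this, replace $\theta$ by its Taylor polynomial of degree $\ell$ at $t_j$, at a cost of $CAn^{-p}$. The resulting function of $x$ has $q$th derivatives bounded by $CAr_0^{-q}$, and (5.15) follows.

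Apply (5.15) successively in $y$ and $x$ to the terms of (1.1), and multiply by $n^{H_j+H_k}$. Derivatives in the exponents cost at most $CL^{2q}$. For the first term, take $r_0=1$ in $y$ and $r_0=|t_j|$ in $x$. Its contribution is at most
$$CL^{2q}(n|t_j|)^{H_j+H_k}\{(n|t_j|)^{-q}+n^{-p}\}n^{-p}\le C\eta_n.$$
If $|t_j|\le C/n$, apply (5.15) in $y$ only, which gives $CL^{2q}n^{-p}$. The second term is symmetric.

For the third term and $|k-j|>L^{4q}$, take $r_0=|t_k-t_j|$ in both variables. This gives $C(L^{2q}|k-j|^{2-2q}+\eta_n)$. For $|k-j|\le L^{4q}$, freezing $\theta$ at $\theta(t_j)$ changes the normalized third term by $O(L^C/n)$. Since $2q-2\ge d+1$, these bounds prove (ii).

For $k=j$, the third term divided by $e^{2F_a(t_j;\theta)}$ equals $1+\Psi(H_j,z_j)$. Here $z_j$ lists the increments of $H$ and of $\tau-LH$ from $t_j$ to the points $t_{j+i}$. The function $\Psi$ is smooth, does not depend on $n$, and satisfies $\Psi(h,0)=0$. Put $\beta_j=\Psi(H_j,z_j)$. Then (i) follows from $|z_j|\le CL/n$, from $|\partial_h\Psi(h,z)|\le C|z|$, and from
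$$|z_j(\theta)-z_j(\theta')|\le CLn^{-1}\|\theta-\theta'\|_{C^1}.\qquad\square$$

Let $\bar Z_j=Z_j/(\operatorname{Var}Z_j)^{1/2}$.

LEMMA 5.5. *Let $b_0\le b=o(1)$. Let $W=(W_j)$ be deterministic, with $|W_j|\le C/(Nb^d)$ and $W_j=0$ for $|t_j-t|>Cb$. For $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_jW_j(\bar Z_j^2-1)\Big|\le2\{\Gamma_a(H(t))+o(1)\}^{1/2}|W|\sqrt x+C(1+x)\{(Nb^d)^{-1}+\eta_n\}.$$

PROOF. Let $\mathcal R$ be the correlation matrix of the $Z_j$, and let $z$ be the vector of eigenvalues of $\operatorname{diag}(W)\mathcal R$. The sum is distributed as $\sum_iz_i(\chi^2_{1,i}-1)$ with independent terms. Its log-Laplace transform at $u$ is at most $u^2|z|^2/(1-2|u|\|z\|_\infty)$ when the denominator is positive. As in [13], its modulus therefore exceeds $2|z|\sqrt x+2\|z\|_\infty x$ with probability at most $2e^{-x}$.

By Lemma 5.4(ii),
$$\|z\|_\infty\le\max_k\sum_j|W_j\mathcal R_{jk}|\le C\{(Nb^d)^{-1}+\eta_n\}.$$
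Let $\bar\varrho(i)$ be the supremum of $|\varrho_h(i)|$ over $|h-H(t)|\le Cb$. The inequalities of Minkowski and Young give
$$|z|\le\Big(\sum_{j,k}|W_jW_k|\mathcal R_{jk}^2\Big)^{1/2}\le|W|\,\|\bar\varrho+e_n\|_{\ell^2}+C\eta_n.$$
Finally, $\|\bar\varrho+e_n\|_{\ell^2}^2=\Gamma_a(H(t))+o(1)$. $\square$

Since $nb_0\to\infty$, the normalized local design matrices are uniformly positive definite, also at the boundary. Hence the weights $w_j(t)$ have the usual properties (cf. Section 1.6 of [20]). They reproduce polynomials of degree $\ell$, vanish for $|t_j-t|>b_0$, are bounded by $C/(Nb_0^d)$, and are $n^C$-Lipschitz in $t$. By Lemma 5.4(i),
$$\mathcal E_a(t):=\frac12\Big(\frac{V_a(t)}{\mathbb EV_a(t)}-1\Big)=\frac12\sum_j\tilde w_j(t)(\bar Z_j^2-1),\qquad\tilde w_j(t)=(1+o(1))w_j(t),$$
with deterministic $\tilde w_j$. Call an event *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$.

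PROPOSITION 5.6. *For every fixed filter $a$, on an overwhelming event,*
$$\|\mathcal E_a\|_\infty+\|\tilde\theta-\theta\|_\infty\le L^C\rho_n,\qquad\|Y_a-F_a(\cdot;\theta)-\mathcal E_a\|_\infty\le C\rho_n/L^2.$$

PROOF. Apply Lemma 5.5 with $x=L^2$ on a net of polynomially small mesh. Between net points, use the Lipschitz bound and the overwhelming event $\max_j\bar Z_j^2\le n$. This bounds $\|\mathcal E_a\|_\infty$, and therefore
$$G_a=G_a(\cdot;\theta)+\mathcal E_a+O(L^C\rho_n^2).\tag{5.16}$$

The function $y\mapsto\exp\{2F_a(t+y/L)-2F_a(t)\}$ has bounded Hölder norm of order $p$ on the part of $\{|y|\le1\}$ where it is defined. Polynomial reproduction gives
$$\sum_jw_j(t)e^{2F_a(t_j)-2F_a(t)}=1+O((Lb_0)^p)=1+O(\rho_n/L^2).$$
By Lemma 5.4(i), the bias $\mathcal B_a(t;\theta)=G_a(t;\theta)-F_a(t;\theta)$ thus equals
$$\tfrac12\log\Big\{1+\sum_jw_j(t)e^{2F_a(t_j;\theta)-2F_a(t;\theta)}\beta_j(\theta)\Big\}+O(\rho_n/L^2).$$

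Put $E=\|\tilde\theta-\theta\|_\infty$. Both parameters have bounded Hölder norm of order $p$, so interpolation gives $\|\tilde\theta-\theta\|_{C^1}\le CE^{1-1/p}$. The bounds on $\beta_j$ now yield
$$\|\mathcal B_a(\cdot;\tilde\theta)-\mathcal B_a(\cdot;\theta)\|_\infty\le CL^2n^{-1}E^{1-1/p}+C\rho_n/L^2.\tag{5.17}$$
For the two filters that define the pilot, (5.16) gives $\|G(\cdot;\tilde\theta)-G(\cdot;\theta)\|_\infty\le L^C\rho_n$. By (2.2), $\theta$ is a $CL$-Lipschitz function of the corresponding pair $(F_a,F_{a'})$. Hence
$$E\le L^C\rho_n+CL^3n^{-1}E^{1-1/p},$$
and so $E\le L^C(\rho_n+n^{-p})\le L^C\rho_n$.

The first term on the right of (5.17) is then at most $L^C\rho_nn^{-2p/(2p+d)}$. Since $Y_a=G_a-\mathcal B_a(\cdot;\tilde\theta)$, the last claim follows from (5.16). $\square$

PROOF OF THEOREM 3.2. Since $\hat H$ is bounded, we may work on an overwhelming event. There, Proposition 5.6 and Taylor's formula give
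$$\hat\tau=S_{b_2}\tau+S_{b_2}\Big\{\mathcal E_a+\frac{L-\gamma_a'(H)}{\log2}(\mathcal E_{a'}-\mathcal E_a)\Big\}+O(\rho_n/L).\tag{5.18}$$
The map $h\mapsto-Lh+\gamma_a(h)$ has slope $-L+O(1)$ on $\mathcal I$. Thus
$$|\hat H-H|\le(1+o(1))L^{-1}\{|S_{b_1}Y_a-F_a|+|\hat\tau-\tau|\}.\tag{5.19}$$
The smoothing biases satisfy $|S_{b_1}F_a-F_a|\le CLb_1^p$ and $|S_{b_2}\tau-\tau|\le Cb_2^r$.

Let $f$ be bounded and deterministic, and let $b\in\{b_1,b_2\}$. Since $b\ge b_0$ and $\int|w_j|\le C/N$, the variable $S_b(f\mathcal E_a)(t)$ is a sum of the form treated in Lemma 5.5. Its $L^s(\mathbb P)$ norm is therefore $O((Nb^d)^{-1/2}+\eta_n)$. The same holds for $a'$. The $L^s(\mathbb P)$ norm of $\hat H(t)-H(t)$ is thus at most
$$C\{b_1^p+L^{-1}(Nb_1^d)^{-1/2}+L^{-1}b_2^r+(Nb_2^d)^{-1/2}+\rho_n/L^2\}=O(R_n+R_n').\qquad\square$$

5.3. *Proof of Theorem* 3.3. Define $b$ by $M^2b^{2p+d}=d^2/\{(2p+d)NL\}$. Then
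$$R_n^*=A_{p,d}Mb^p,\qquad\log b^{-d}=(1+o(1))NL^2M^2b^{2p+d}.\tag{5.20}$$
Fix a small $\epsilon>0$. We use the fact that bounds on $[f]_p$ and on the $L^2$ norm over a unit ball control all derivatives of $f$ of order at most $\ell$ on that ball.

*Lower bound.* There is $\psi\in C_c^\infty$ with $[\psi]_p<1$, $\|\psi\|_2<1$ and $\psi(0)>A_{p,d}-\epsilon$. To obtain it, multiply a nearly extremal function by a slowly varying cutoff. By the fact just stated and the Leibniz rule, this increases the seminorm arbitrarily little. Then mollify and multiply by a constant slightly below one.

Use (5.14) with $\kappa=0$, $\lambda=1/b$ and $\delta=Mb^p$, now for $u\in\{-1,0,1\}^m$. If the $x_k$ are separated by a large enough multiple of $b$, all these parameters lie in $\Theta_0$. Write $P_u$ for the law of the data, and $u^k$ for $u$ with its $k$th coordinate set to zero.

We claim that, uniformly in $u$ and in sets $\mathcal G$ of at least $cm$ indices at which $u$ is nonzero,
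$$\mathrm{TV}\Big(P_u,\ |\mathcal G|^{-1}\sum_{k\in\mathcal G}P_{u^k}\Big)\to0.\tag{5.21}$$
We use a truncated second moment, a device familiar from testing in the uniform norm (cf. [14]).

Let $D_k=D_k'+D_k''$ be the matrices in (5.12) for the pair $P_u,P_{u^k}$, and put $\mathcal L_k=dP_{u^k}/dP_u$. Proposition 5.2, (5.3), (5.11) and (5.20) give
$$\|D_k\|_{op}+\|D_k''\|_F\le n^{-c},\qquad\tfrac14\|D_k\|_F^2\le(\|\psi\|_2^2+o(1))\log m.$$
Under $P_{u^k}$, the variable $\log\mathcal L_k$ has mean
$$\tfrac12\{\operatorname{tr}D_k-\log\det(I+D_k)\}=(\tfrac14+o(1))\|D_k\|_F^2$$
and variance $\frac12\|D_k\|_F^2$. Choose $\beta\in(\|\psi\|_2^2,1)$ and let $\bar{\mathcal L}_k=\mathcal L_k1\{\mathcal L_k\le m^\beta\}$. By Chebyshev's inequality, $\mathbb E_u\bar{\mathcal L}_k\to1$.

A Gaussian integral, together with $\|D_kD_l\|_F\to0$, gives
$$\mathbb E_u\mathcal L_k\mathcal L_l=\det(I-D_kD_l)^{-1/2}=\exp\{\tfrac12\operatorname{tr}(D_k'D_l')+o(1)\}.$$
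Fix $k$, and let $\mathcal J$ be the set of $l\in\mathcal G$ with $\operatorname{tr}(D_k'D_l')>1/L$. The bumps have disjoint supports, so $\sum_{l\in\mathcal J}D_l'$ is the cross term obtained by deleting all bumps in $\mathcal J$ at once. By (5.10) and (5.12),
$$|\mathcal J|/L\le\|D_k'\|_F\Big\|\sum_{l\in\mathcal J}D_l'\Big\|_F\le CL|\mathcal J|^{1/2}.$$
Thus $|\mathcal J|\le CL^4$. The average of the $\bar{\mathcal L}_k$ over $\mathcal G$ therefore has second moment at most $1+o(1)+CL^4m^{\beta-1}$, and it tends to $1$ in $L^2(P_u)$. Since $\mathbb E_u(\mathcal L_k-\bar{\mathcal L}_k)\to0$, (5.21) follows.

Now let $u$ be uniform on $\{-1,1\}^m$, and split the indices into a fixed number $J$ of nearly equal groups. Applying (5.21) $J$ times, we may delete one uniformly chosen bump from each group while changing the joint law of $u$ and the data by $o(1)$. After deletion, no estimator recovers $u$ with probability above $2^{-J}$. Since $J$ is arbitrary, the probability of recovering $u$ from the original data tends to zero.

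If $\sup_Q|\check H-H|<\delta\psi(0)$, the signs of $\check H(x_k)-h$ recover $u$. The minimax risk over $\Theta_0$ is therefore at least $(1-o(1))(A_{p,d}-\epsilon)Mb^p$.

*Upper bound.* It suffices to treat $\Theta_r$ with $r>p$. We first choose filters that nearly whiten the data. By (2.1),
$$\Gamma_a(h)=(2\pi)^d\int(|\hat a|^2f_h)^2\Big/\Big(\int|\hat a|^2f_h\Big)^2.$$
Let $P_0(\omega)=\{\sum_i(1-\cos\omega_i)\}^q$. The function $P_0f_h^{1/2}$ extends continuously to the torus and is positive off zero. For small $\epsilon'>0$, take $\hat a=P_0P$, where $P$ is a real, even trigonometric polynomial uniformly within $\epsilon'$ of $(P_0f_h^{1/2}+\epsilon')^{-1}$. As $\epsilon'\to0$, $|\hat a|^2f_h\to1$ boundedly almost everywhere, so $\Gamma_a(h)\to1$.

By continuity and compactness, finitely many open intervals cover $[h_-,h_+]$, each with a filter for which $\Gamma_a\le1+\epsilon$ on that interval. The cover has a positive Lebesgue number. By Proposition 5.6, we can therefore use $\tilde H(t)$ to select a filter from this family so that, on an overwhelming event, $\Gamma_a(H(t))\le1+\epsilon$ for all $t$.

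We next choose the kernel by optimal recovery, following [8]. Let $A^{(R)}$ be defined as $A_{p,d}$, but for functions on the ball of radius $R$. The Arzelà–Ascoli theorem gives $A^{(R)}\downarrow A_{p,d}$. Apply the Hahn–Banach theorem to the inequality $|f(0)|\le A^{(R)}\max([f]_p,\|f\|_2)$. It yields a square integrable $K$ on the ball and $\beta_0\ge0$ such that, for large $R$,
$$\Big|f(0)-\int Kf\Big|\le\beta_0[f]_p,\qquad\beta_0+\|K\|_2<A_{p,d}+\epsilon.\tag{5.22}$$
Convolve $K$ with a narrow smooth kernel that reproduces polynomials of degree $\ell$. This makes $K$ smooth and preserves (5.22) on a slightly larger ball, with an arbitrarily small increase of $\beta_0$.

For $t\in Q$, define $\hat H^*(t)$ as in (2.3), with the same $\hat\tau$, the selected filter, and $\int K(z)Y_a(t+bz)\,dz$ in place of $S_{b_1}Y_a(t)$. The analogue of (5.19) holds. By (5.18) and Lemma 5.5 on a fine net, on an overwhelming event,
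$$\|\hat\tau-\tau\|_\infty/L\le L^C(R_n'+\eta_n)+C\rho_n/L^2=o(b^p).$$
By (5.22), the bias from smoothing $F_a$ is at most $\beta_0(LM+C)b^p$.

Away from the boundary, $w_j(t)$ is a fixed function of $t-t_j$. Since $\sum_jw_j(t)=1$, it follows that $\int w_j=1/N$. As $b_0=o(b)$, the noise $\int K(z)\mathcal E_a(t+bz)\,dz$ has weights
$$W_j=(2Nb^d)^{-1}\{K((t_j-t)/b)+o(1)\}.$$
Take a net of $Q$ with mesh $bL^{-C'}$. For large $C'$, Proposition 5.6 shows that the noise varies by $o(b^p)$ between neighboring net points. Apply Lemma 5.5 with $x=(1+\epsilon)\log b^{-d}$ at each net point and for each filter in the family. By (5.20), outside an event of probability at most $L^Cb^{d\epsilon}$, the noise for the selected filter is at most
$$(1+\epsilon+o(1))\|K\|_2LMb^p$$
throughout $Q$.

The exceptional event contributes $o(b^p)$ to the risk, because the error is at most $L^C\rho_n$ on an overwhelming event and is always bounded. The maximal risk of $\hat H^*$ is thus at most $(1+\epsilon+o(1))(A_{p,d}+\epsilon)Mb^p$. Letting $\epsilon\downarrow0$ completes the proof. $\square$

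5.4. *Proof of Theorem* 3.4. We hide a smooth change in $H$ behind a random perturbation at the grid scale. The idea comes from variance estimation with a rough mean [21, 5]. Here the perturbation is multiplied by a random factor that is correlated with the data.

We use the notation of Section 5.1, with $\kappa=0$ and $x_0$ in the interior of $Q$. Choose $h$ with $2(p-h)<pd/(2p+d)$. In particular, $p<2h$. For small $\epsilon,c_1>0$, put
$$\lambda=N^{1/(2p+d)}n^{-\epsilon^2},\qquad\Lambda=n^{1-\epsilon},\qquad\delta=c_1\lambda^{-p}=c_1\rho_nn^{p\epsilon^2}.$$
Then $\delta^2N\lambda^{-d}=c_1^2n^{(2p+d)\epsilon^2}$. All limits below hold for sufficiently small fixed $\epsilon$.

Take $\psi_0\in C_c^\infty(\{|x|<1/2\})$ with $\psi_0(0)=1$. Let $\psi=\delta^{1/2}\psi_0(\lambda(\cdot-x_0))$ and $\varphi=\psi^2$. For $l=1,2$, define
$$k_l(x)=\mathfrak c^2(h)\int\{-\vartheta(\xi/\Lambda)\mu_1(\xi)\}^le^{ix\cdot\xi}|\xi|^{-2\nu}d\xi.$$
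These functions are positive definite. Integration by parts gives, for every $A>0$,
$$|k_l(x)|\le C_AL^2\Lambda^{-2h}(1+\Lambda|x|)^{-A}.\tag{5.23}$$

Let $\zeta$ be a centered Gaussian vector on $\Omega_n$, independent of $\mathcal W$, with covariance $2\psi(t)\psi(t')k_1(t-t')$. With probability tending to one,
$$\max_j|\zeta_j|\le\zeta^*:=\delta^{1/2}\Lambda^{-h}L^2.\tag{5.24}$$
The choice of $h$ gives $n^p\zeta^*\to0$. Under (5.24) and for $|u|\le1$, the function
$$H_{u,\zeta}=h+u\varphi+\sum_j\zeta_j\psi_0(n(\cdot-t_j))$$
therefore defines a point of $\Theta_0$, and $H_{u,\zeta}(x_0)=h+(u+o(1))\delta$. Put
$$T=B_1(x_0),\qquad X_u=X^0+u\varphi B_1^\Lambda.$$

*Step 1: nondegeneracy.* For real $f\in C_c^\infty$, Fourier inversion provides a Wiener integral $\Xi_f$ with variance $C\int|\xi|^{2\nu}|\hat f|^2$ such that
$$\operatorname{Cov}(\Xi_f,B_k(t))=(M_k*f)(t)-(M_k*f)(0).$$
For $f=\sum_jv_j\psi_0(n(\cdot-t_j))$, interpolation bounds this variance by $Cn^{2h}|v|^2$, and $\operatorname{Cov}(\Xi_f,\langle v,X^0\rangle)=|v|^2$. Hence
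$$\Sigma_0\ge cn^{-2h}I.\tag{5.25}$$

Next take a fixed nonzero $f\ge0$ supported in $(-\infty,0)^d$. Then $\Xi_f$ is uncorrelated with $X^0$, whereas (5.2) gives
$$\operatorname{Cov}(\Xi_f,T)=c_d\int f(x)(|x-x_0|^{-d}-|x|^{-d})\,dx\ne0.$$
It follows that $\operatorname{Var}(\langle v,X^0\rangle+\beta T)\ge c\beta^2$ for every real $\beta$. By the triangle inequality, this variance is also at least $c\,v^\top\Sigma_0v$. By (5.4) and Proposition 5.2,
$$\operatorname{Var}\langle v,X_u-X^0\rangle=o(1)\,v^\top\Sigma_0v,\qquad\inf_\beta\operatorname{Var}(\langle v,X_u\rangle+\beta T)\ge c\,v^\top\Sigma_0v.\tag{5.26}$$

*Step 2: linearization.* Fix $\zeta$ supported in $\operatorname{supp}\psi$ and satisfying (5.24); the value $\zeta=0$ is allowed. Let $X$ be the data vector under $H_{u,\zeta}$. By (5.5) and (5.6),
$$\mathbb E\|X^{u\varphi}-X_u\|_\circ^2\le C\delta^2\lambda^{-d}L^2(\lambda^{2\nu}+\Lambda^d+\delta^2L^2N)\to0.$$
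For $t\in\operatorname{supp}\psi$ and $|h'-h|\le C\delta$, the spectral representation gives $\mathbb E(\partial_hB(t,h')-T)^2\le CL^2\lambda^{-2h}$. Integrating in $h'$ and using (5.3), we get
$$\mathbb E\|X-X^{u\varphi}-T\zeta\|_\circ^2\le Cn^{2h}N\lambda^{-d}(\zeta^*)^2L^2\lambda^{-2h}\le n^{C\epsilon}\lambda^{p-2h}\to0.$$
By (5.26), $\operatorname{Cov}(X_u+T\zeta)\ge c\Sigma_0$. Thus (5.3) and (5.13) give
$$\mathrm{TV}(X,X_u+T\zeta)\to0,\tag{5.27}$$
uniformly in $u$ and in such $\zeta$.

*Step 3: matching covariances.* Let $\zeta$ be random again. Fix $u\in[0,1]$ and $|z|\le1$. We have $\operatorname{Cov}(B_1^\Lambda(t),X^0(t'))=k_1(t)-k_1(t-t')$. Hence the $(t,t')$ entry of
$$\mathcal S=\operatorname{Cov}X_u+z^2\operatorname{Cov}\zeta-\operatorname{Cov}X_{u-z^2}$$
is
$$-z^2(\psi(t)-\psi(t'))^2k_1(t-t')+z^2\{\varphi(t)k_1(t)+\varphi(t')k_1(t')\}+O(1)\varphi(t)\varphi(t')k_2(t-t').$$
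By (5.23), the middle term is smaller than any power of $1/n$. The other terms vanish unless $t$ or $t'$ lies in $\operatorname{supp}\psi$, and $(\psi(t)-\psi(t'))^2\le C\delta\lambda^2|t-t'|^2$. Summing squares and using (5.25), we find
$$\|\Sigma_0^{-1/2}\mathcal S\Sigma_0^{-1/2}\|_F^2\le CL^4(n/\Lambda)^{4h+d}\,\delta^2N\lambda^{-d}\{(\lambda/\Lambda)^4+\delta^2\}+o(1)\to0.$$

By (5.26), the vectors $\Sigma_0^{-1/2}\operatorname{Cov}(X_u,T)$ are bounded and vary by $o(1)$ over $|u|\le1$. Now condition on $T=z$ and normalize by $\Sigma_0^{-1/2}$. The Gaussian laws of $X_u+T\zeta$ and $X_{u-z^2}$ then have means that differ by $o(1)$. Their covariances differ by $o(1)$ in Frobenius norm, and both are at least $cI$ by (5.26). Their total variation distance therefore tends to zero, uniformly in $u$ and $z$.

*Step 4: conclusion.* Given $\check H$, put $\check u=(\check H(x_0)-h)/\delta$ and
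$$\pi_n=\sup_{\theta\in\Theta_0}\mathbb P_\theta(|\check H(x_0)-H(x_0)|>\delta/8).$$
By (5.24) and (5.27), $\mathbb P(|\check u-u|>1/5)\le\pi_n+o(1)$ for $|u|\le1$, whether the data are $X_u+T\zeta$ or $X_u$. For $u\in[0,1]$ and $1/2\le z^2\le1$, Step 3 gives
$$\mathbb P\big(|\check u(X_u+T\zeta)-u|>\tfrac15\mid T=z\big)+\mathbb P\big(|\check u(X_{u-z^2})-(u-z^2)|>\tfrac15\mid T=z\big)\ge1-o(1).$$
Integrate over $u\in[0,1]$, and in the second term enlarge the range of $u-z^2$ to $[-1,1]$. Then integrate over $z$ against the law of $T$. We obtain
$$3\pi_n\ge\mathbb P(1/2\le T^2\le1)-o(1).$$
The variable $T$ is nondegenerate and does not depend on $n$. Since $\delta=c_1\rho_nn^{p\epsilon^2}$, the theorem follows. $\square$
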